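# Optimal simulation rates for sums of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disjoint blocks turn $n$ observations into $\lfloor n/m\rfloor$ independent copies of a sum $u_1(X_1)+\dots+u_m(X_m)$. We ask how many copies can be simulated, with vanishing total variation error, when the distribution of the observations is unknown. Under smoothness, moment and trace conditions we prove a central limit theorem in Hellinger distance for the convolution density estimator, and we determine the local asymptotic minimax error of simulating $cn$ copies. It is zero exactly when $c\lambda_1\le1$, where $\lambda_1$ is the largest eigenvalue of the limiting covariance operator. If each summand has a density that is locally bounded away from zero on a supporting interval, blocks are optimal only when the $u_i$ agree up to constants. For densities on $[0,1]$ of small variation, $n$ observations yield almost $3n/2$ independent differences $X_1-X_2$.

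*AMS 2020 subject classifications.* 62B15, 62G07, 62G20.

*Key words and Phrases.* Convolution estimator, Hellinger distance, Le Cam deficiency, sample amplification, smoothed bootstrap, functional central limit theorem.

## 1. Introduction

The density of a sum of independent random variables is easier to estimate than the densities of the summands. Frees (1994) and Saavedra and Cao (2000) obtain the pointwise rate $n^{-1/2}$. Schick and Wefelmeyer (2004) prove functional central limit theorems in $C_0(\mathbb R)$ and $L_1$. For weighted $L_1$-norms see Schick and Wefelmeyer (2007), and for $L_p$-norms and more general functions of the observations see Giné and Mason (2007). The parametric rate suggests that such an estimator could be used to produce a number of sums proportional to $n$ that no test can tell from independent ones. These results do not decide whether this is so. The relevant distance is that of Hellinger, and an $L_1$-error of order $n^{-1/2}$ bounds it only by $n^{-1/4}$.

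The simulation of additional observations from the *same* distribution goes back to Le Cam (1974) and Mammen (1986). Matsumoto (2011) finds the asymptotic error of turning $n$ observations into $cn$ in smooth finite-dimensional models, by reduction to a Gaussian shift. Axelrod et al. (2020, 2024) call the problem sample amplification and obtain optimal orders for discrete distributions, exponential families and other models. In a fixed regular model only $o(n)$ observations can be gained with vanishing error. We have not found the corresponding question for sums in the literature, and its answer is different.

We work in the setting of Schick and Wefelmeyer (2004). The observations $X_1,\dots,X_n$ are independent with unknown distribution $P$. The functions $u_1,\dots,u_m$ are known, $m\ge2$ is fixed, and $u_i(X_i)$ has a density $f_i$. Let
$$Y=u_1(X_1)+\dots+u_m(X_m)$$
have distribution $G$ and density $g$. A *simulator* is a randomized map from the observations to $\mathbb R^N$. Its *error* is the total variation distance $d$ between the unconditional law of its output and $G^N$. Disjoint blocks give error zero for $N\le n/m$. We take $N/n\to c\in(0,\infty)$.

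The answer depends on the operator
$$Ah(Y)=E\big(h(X_1)+\dots+h(X_m)\mid Y\big),$$
which maps the space $L_{2,0}(P)$ of centered square-integrable functions into $L_{2,0}(G)$. Let $\tau$ be the trace of $AA^*$. If $\tau<\infty$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $AA^*$, and set
$$\delta_\theta(c,P)=d\Big(\bigotimes_k\mathcal N(0,1),\ \bigotimes_k\mathcal N\big(0,1+(c\lambda_k-\theta)_+\big)\Big),\qquad 0\le\theta\le1. \tag{1.1}$$
Call $P$ *regular* if $\tau<\infty$, $E|Y|^3<\infty$, and $g$ is absolutely continuous with a derivative of bounded variation.

In Section 2 we prove a functional central limit theorem in Hellinger distance for the convolution estimator at regular $P$. In Section 3 we construct, for each $\theta<1$, a simulator that does not depend on $P$ and has limiting error $\delta_\theta(c,P)$, also along local alternatives. In Section 4 we show that no simulator has local minimax error below $\delta_1(c,P)$. The optimal number of sums per observation is therefore $1/\lambda_1$. We also show that $\tau<\infty$ is necessary for a locally uniform Hellinger rate $n^{-1/2}$, and we find the global minimax error over classes of densities of bounded variation. Section 5 studies $\lambda_1$. Suppose $X_1$ has a density on $[0,1]$ that has bounded variation and is bounded away from zero. Then the rate for $X_1+\dots+X_m$ is $1/m$. For the alternating sum $X_1-X_2+\dots-X_m$ it tends to $2/(\kappa-1)$ as $m\to\infty$, where $\kappa$ is the kurtosis. Section 6 comments on computation.

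The form of (1.1) is that of a deficiency between Gaussian shift experiments; see Torgersen (1991). The work lies in attaining it in a nonparametric model. For equal $u_i$, the operator $A$ is $m$ times the conditional expectation operator studied by Dembo, Kagan and Shepp (2001) and by Johnson (2020), who also uses the trace condition.

## 2. Convergence in Hellinger distance

Let $X$ be a random element of an arbitrary measurable space, with law $P$. Write $H=L_2(\mathbb R)$, with norm $\|\cdot\|$. Put $s=g^{1/2}$ and $H_0=\{\psi s:\psi\in L_{2,0}(G)\}$, and let $0/0=0$. With $g_i$ the density of $Y-u_i(X_i)$, define
$$\gamma(x,y)=\sum_{i=1}^m g_i(y-u_i(x))-mg(y),\qquad \zeta(x)=\gamma(x,\cdot)/s .$$
Then $\Gamma(y,z)=E\gamma(X,y)\gamma(X,z)$ is the covariance function in the limit theorems of Schick and Wefelmeyer (2004). The operator $A$ has kernel $\gamma(x,y)/g(y)$ with respect to $P\times G$. Hence
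$$A^*\psi(x)=\int\psi(y)\gamma(x,y)\,dy,\qquad \tau=E\|\zeta(X)\|^2=\int\frac{\Gamma(y,y)}{g(y)}\,dy .$$
If $\tau<\infty$, then $\zeta(X)$ is a centered random element of $H_0$. Its covariance operator $\Lambda$ corresponds to $AA^*$ under $\psi\mapsto\psi s$. Let $e_k\in H_0$ be orthonormal eigenvectors of $\Lambda$ for the positive $\lambda_k$.

To obtain uniform results we let $P$ vary with $n$, and mark the corresponding quantities with a subscript $n$. A sequence $P_n$ is *regular with limit* $P$ if

* $d(P_n,P)\to0$ and $\tau_n\to\tau<\infty$;
* $E_n|Y|^3$ is bounded, and the $g_n$ are absolutely continuous with derivatives of uniformly bounded variation.

Let $K$ be a bounded symmetric probability density on $[-1,1]$, and $K_b(y)=K(y/b)/b$. We use the estimator of Frees (1994),
$$\hat g(y)=\frac{(n-m)!}{n!}\sum K_b\big(y-u_1(X_{j_1})-\dots-u_m(X_{j_m})\big),$$
where the sum runs over all $m$-tuples of distinct indices. It is a probability density. Put $\hat s=\hat g^{1/2}$.

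**Theorem 1.** *Let $P_n$ be regular with limit $P$. Suppose $nb^2\to0$ and $n^{2/3}b\to\infty$. Then, under $P_n$,*
$$E\Big\|2n^{1/2}(\hat s-s_n)-n^{-1/2}\sum_{j=1}^n\zeta_n(X_j)\Big\|^2\to0,$$
*and $2n^{1/2}(\hat s-s_n)$ converges in distribution in $H$ to a centered Gaussian element $\xi$ with covariance operator $\Lambda$.*

**Proof.** On one probability space construct $X'$ with law $P$ and, for each $n$, an $X$ with law $P_n$ that equals $X'$ on an event of probability $1-d(P_n,P)$. Then $E\|\gamma_n(X,\cdot)-\gamma(X',\cdot)\|_1\to0$, and $s_n\to s$ in $H$. So every subsequence has a further one along which $\zeta_n(X)(y)\to\zeta(X')(y)$ for almost all $(\omega,y)$ with $s(y)>0$. Since also $\tau_n\to\tau$, we obtain
$$E\|\zeta_n(X)-\zeta(X')\|^2\to0. \tag{2.1}$$
Take independent copies $(X_j,X_j')$, and put
$$L_n^*=n^{-1/2}\sum_j\zeta_n(X_j),\qquad L_n=n^{-1/2}\sum_j\zeta(X_j').$$
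By (2.1), $E\|L_n^*-L_n\|^2\to0$. By the central limit theorem in Hilbert space, $L_n$ converges in distribution to $\xi$. It thus suffices to prove
$$E\|2n^{1/2}(\hat s-s_n)-L_n\|^2\to0. \tag{2.2}$$

Let $\bar g_n=g_n*K_b$ and $\bar s_n=\bar g_n^{1/2}$. The $L_1$-norm of a second difference of $g_n$ with step $t$ is at most $t^2$ times the variation of $g_n'$. By the symmetry of $K$,
$$n\|\bar s_n-s_n\|^2\le n\|\bar g_n-g_n\|_1=O(nb^2)\to0. \tag{2.3}$$

Define $U_ne=((es_n)*K_b)/\bar s_n$ for $e\in H$. The Cauchy–Schwarz inequality gives $(U_ne)^2\le e^2*K_b$, so $U_n$ is a contraction. If $\psi$ is bounded with modulus of continuity $\omega$, then $|U_n(\psi s_n)-\psi\bar s_n|\le\omega(b)\bar s_n$. Hence $U_n(\psi s)\to\psi s$ for bounded uniformly continuous $\psi$, and by approximation $U_ne\to e$ for all $e\in H_0$. Dominated convergence gives $E\|U_n\zeta(X')-\zeta(X')\|^2\to0$. Therefore
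$$E\|U_nL_n^*-L_n\|^2\to0. \tag{2.4}$$

The Hoeffding decomposition of $\hat g(y)$ reads $\hat g-\bar g_n=n^{-1/2}\bar s_nU_nL_n^*+R_n$, where
$$ER_n(y)^2\le Cn^{-2}E_nK_b(y-Y)^2\le C'n^{-2}b^{-1}\bar g_n(y).$$
With $w_n=2\bar s_n/(\hat s+\bar s_n)\in[0,2]$ we get
$$2n^{1/2}(\hat s-\bar s_n)=w_n\big(U_nL_n^*+n^{1/2}R_n/\bar s_n\big).$$
Let $I_n=[-r_n,r_n]$ with $r_n=n^{2/3}b^{1/2}$. Then
$$E\int_{I_n}\frac{nR_n^2}{\bar g_n}\le\frac{2C'r_n}{nb}\to0,\qquad nE\int_{I_n^c}(\hat s-\bar s_n)^2\le2n\int_{I_n^c}\bar g_n=O(nr_n^{-3})\to0.$$
Together with (2.3) and (2.4), this shows that
$$E\|2n^{1/2}(\hat s-s_n)-w_n\mathbf 1_{I_n}L_n\|^2\to0.$$

In particular $E\|\hat s-s\|^2\to0$. After passing to a subsequence, $w_n(y)\mathbf 1_{I_n}(y)\to1$ in probability for almost all $y$ with $s(y)>0$. For almost all $y$ the variables $L_n(y)^2$ are uniformly integrable, because $L_n(y)$ is a normalized sum of independent copies of a centered square-integrable variable. Their mean $\Gamma(y,y)/g(y)$ is integrable in $y$. Dominated convergence gives $E\|(w_n\mathbf 1_{I_n}-1)L_n\|^2\to0$, and (2.2) follows. □

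From now on we use the bandwidth $b=n^{-3/5}$ for a sample of size $n$. We estimate $\Lambda$ by the classical method of batch means. Let $\nu=\lfloor n^{1/2}\rfloor$, take $\nu$ disjoint batches of $\nu$ observations, and let $\hat s_l$ be the version of $\hat s$ computed from batch $l$. Put
$$\hat\Lambda=4\sum_{l=1}^\nu(\hat s_l-\hat s)\otimes(\hat s_l-\hat s).$$

**Lemma 1.** *If $P_n$ is regular with limit $P$, then $\hat\Lambda\to\Lambda$ in trace norm, in probability.*

**Proof.** Regularity does not involve the sample size, so (2.2) also applies to each batch. Let $L^{(l)}$ be the version of $L_n$ for batch $l$. Since $\nu E\|\hat s-s_n\|^2\to0$, we have $E\|2\nu^{1/2}(\hat s_l-\hat s)-L^{(l)}\|^2\to0$, uniformly in $l$. The inequality
$$\|e\otimes e-e'\otimes e'\|_{\rm tr}\le\|e-e'\|(\|e\|+\|e'\|) \tag{2.5}$$
allows us to replace $\hat\Lambda$ by $\nu^{-1}\sum_lL^{(l)}\otimes L^{(l)}$. Projecting the $L^{(l)}$ onto the span of $e_1,\dots,e_J$ changes this average by at most $2(\tau\sum_{k>J}\lambda_k)^{1/2}$ in expected trace norm. The projected matrices are independent and uniformly integrable, with mean $\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. Apply the weak law of large numbers and let $J\to\infty$. □

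**Remark 1.** The smoothness condition on $g$ holds if two of the $f_i$ have bounded variation. It also follows from the assumptions of Theorem 2 in Schick and Wefelmeyer (2004). As for the trace, we have
$$\tau+m^2=\int\frac{E\big(\sum_ig_i(y-u_i(X))\big)^2}{g(y)}\,dy, \tag{2.6}$$
and the integrand is at most $m\sum_i\|g_i\|_\infty$. Hence $P$ is regular whenever the summands are bounded and two of them have densities of bounded variation.

## 3. Convergence in total variation

An independent sample from $\hat g$ contains both sampling noise and the error of $\hat g$. In direction $e_k$ its standardized variance is therefore $1+c\lambda_k$, where it should be $1$. We correct this by suppressing part of the sampling noise. The device is a soft version of sampling conditionally on a sufficient statistic, which Axelrod et al. (2024) use in exponential families.

Let $t$ be the square root of a density. For $e\in H$ define a function of $(y_1,\dots,y_N)$ by
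$$Z_t(e)=N^{-1/2}\sum_{j=1}^N\Big(\frac{e(y_j)}{t(y_j)}-\langle e,t\rangle\Big).$$
If the $y_j$ are independent with density $t^2$, then $Z_t(e)$ is centered and $EZ_t(e)^2\le\|e\|^2$. Hence $e\otimes e\mapsto Z_t(e)^2$ extends to a linear map $q_t$ on the self-adjoint operators of trace class, with
$$E|q_t(B)|\le\|B\|_{\rm tr}. \tag{3.1}$$

Fix $\theta\in[0,1)$ and put
$$\beta(x)=\frac{\min(x,\theta)}{1-\min(x,\theta)},\qquad \hat B=\beta\big((N/n)\hat\Lambda\big).$$
Our simulator draws $y_1,\dots,y_N$ independently from $\hat g$ and accepts the whole sample with probability $\exp(-q_{\hat s}(\hat B)/2)$. It repeats this until a sample is accepted. Let $Q_n$ be the unconditional law of the accepted sample.

We need a triangular version of Le Cam's expansion of likelihood ratios. Let $W$ be the centered Gaussian process on $H_0$ with $EW(e)W(e')=\langle e,e'\rangle$. Densities of one measure with respect to another refer to the absolutely continuous part.

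**Lemma 2.** *Let $s_n$ and $t_n$ be square roots of densities such that $s_n\to s$ and $\eta_n=2N^{1/2}(t_n-s_n)\to\eta\in H_0$. Let $\mu_n$ and $\mu_n'$ be the $N$-fold products of the laws with densities $s_n^2$ and $t_n^2$. Then, under $\mu_n$:*

(a) *the finite-dimensional distributions of $Z_{s_n}$ on $H_0$ converge to those of $W$;*

(b) *$\log(d\mu_n'/d\mu_n)=Z_{s_n}(\eta)-\|\eta\|^2/2+o_p(1)$, so that $\mu_n$ and $\mu'_n$ are mutually contiguous;*

(c) *$Z_{t_n}(e)=Z_{s_n}(e)-\langle\eta,e\rangle+o_p(1)$ for $e\in H_0$.*

**Proof.** For bounded $\psi$, the variable $Z_{s_n}(\psi s_n)$ is the standardized sum of the $\psi(y_j)$. Part (a) follows from the central limit theorem for such sums and the bound $EZ_{s_n}(e)^2\le\|e\|^2$.

For (b) let $V_j=t_n(y_j)/s_n(y_j)-1$. Since $\eta_n\to\eta$ and $\eta$ vanishes on $\{s=0\}$, we have
$$\int\eta_n^2\,\mathbf 1\{|\eta_n|>\varepsilon N^{1/2}s_n\}\to0\qquad\text{for all }\varepsilon>0.$$
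This Lindeberg condition gives $\max_j|V_j|\to0$ and $\sum_jV_j^2\to\|\eta\|^2/4$ in probability. Moreover, $\sum_jV_j=Z_{s_n}(\eta_n)/2-\|\eta_n\|^2/8$. Now expand $2\sum_j\log(1+V_j)$.

For (c) let first $e=\psi s$ with $\psi$ bounded. With probability tending to one,
$$Z_{t_n}(\psi t_n)-Z_{s_n}(\psi s_n)=-\tfrac12\int\psi\eta_n(t_n+s_n),$$
and the right-hand side tends to $-\langle\eta,e\rangle$. If $e_n'\to0$ in $H$, then $Z_{s_n}(e_n')$ and $Z_{t_n}(e_n')$ are $o_p(1)$, the latter by contiguity. This proves (c) for bounded $\psi$. For general $e$, use bounded $\psi_n$ with $\psi_ns\to e$ sufficiently slowly. □

For bounded $h\in L_{2,0}(P)$ and large $n$, let $P_{n,h}$ have $P$-density $1+n^{-1/2}h$.

**Theorem 2.** *Let $N/n\to c$ and $\theta\in[0,1)$. Suppose that $P_n$ is regular with limit $P$, or that $P$ is regular and $P_n=P_{n,h}$. Then*
$$d(Q_n,G_n^N)\to\delta_\theta(c,P).$$
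*In particular, the error tends to zero if $c\lambda_1\le\theta$.*

**Proof.** We first note that, under $P_n$,
$$\big(2n^{1/2}(\hat s-s_n),\hat\Lambda\big)\to(\xi,\Lambda)\quad\text{in distribution}, \tag{3.2}$$
with the trace norm in the second component. For regular sequences this is Theorem 1 and Lemma 1. For $P_{n,h}$, apply these results under $P$. By contiguity $\hat\Lambda\to\Lambda$ in probability. By Le Cam's third lemma, $2n^{1/2}(\hat s-s)$ converges in distribution to $\xi+E[h(X)\zeta(X)]=\xi+sAh$. Finally,
$$\frac{g_n(Y)}{g(Y)}=E\Big(\prod_{i=1}^m\big(1+n^{-1/2}h(X_i)\big)\,\Big|\,Y\Big)=1+n^{-1/2}Ah(Y)+O(n^{-1})$$
uniformly, so that $2n^{1/2}(s_n-s)\to sAh$. This gives (3.2).

The conditional law of the output depends on the data only through $(\hat s,\hat\Lambda)$. By Skorokhod's representation theorem we may therefore assume that (3.2) holds almost surely. Fix a realization $(t_n,\Lambda_n)$ of $(\hat s,\hat\Lambda)$. It satisfies the assumptions of Lemma 2 with $\mu_n=G_n^N$ and $\eta=c^{1/2}\xi$.

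Put $B_n=\beta((N/n)\Lambda_n)$ and $\beta_k=\beta(c\lambda_k)$. We can write $\beta(x)=x\phi(x)$ with $\phi$ bounded and continuous. Since $\phi((N/n)\Lambda_n)\to\phi(c\Lambda)$ in operator norm, $B_n\to\sum_k\beta_ke_k\otimes e_k$ in trace norm. By (3.1) and contiguity, for every sequence $J_n\to\infty$,
$$q_{t_n}(B_n)=\sum_{k\le J_n}\beta_kZ_{t_n}(e_k)^2+o_p(1) \tag{3.3}$$
under both $\mu_n'$ and $\mu_n$. Lemma 2(a), applied with $t_n$ in place of $s_n$, shows that the acceptance probability satisfies
$$\int\exp(-q_{t_n}(B_n)/2)\,d\mu_n'\to\prod_k(1+\beta_k)^{-1/2}. \tag{3.4}$$

Let $p_n$ be the $\mu_n$-density of the conditional law of the output. It is the product of $d\mu_n'/d\mu_n$ and $\exp(-q_{t_n}(B_n)/2)$, divided by the left-hand side of (3.4). By (3.3) and Lemma 2, $p_n$ converges in distribution under $\mu_n$ to
$$p(\eta,W)=e^{W(\eta)-\|\eta\|^2/2}\prod_k(1+\beta_k)^{1/2}\exp\Big(-\frac{\beta_k}2\big(W(e_k)-\langle\eta,e_k\rangle\big)^2\Big).$$
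The convergence holds jointly for finitely many realizations and finitely many $Z_{s_n}(e_k)$.

Almost surely $\eta$ lies in the closed span of the $e_k$. Also $\sum\beta_k<\infty$. So $p(\eta,\cdot)$ is the density of $\bigotimes_k\mathcal N(\langle\eta,e_k\rangle,(1+\beta_k)^{-1})$ with respect to the law $\bigotimes_k\mathcal N(0,1)$ of the $W(e_k)$. The $\langle\eta,e_k\rangle$ are independent $\mathcal N(0,c\lambda_k)$, and
$$(1+\beta_k)^{-1}+c\lambda_k=1+(c\lambda_k-\theta)_+.$$
Hence the average $\bar p(W)$ of $p(\eta,W)$ over $\eta$ is the likelihood ratio of the two measures in (1.1).

Now take $M$ independent realizations. By Jensen's inequality and the joint convergence,
$$d(Q_n,\mu_n)\le E\int\Big(1-\frac1M\sum_{l=1}^Mp_n^{(l)}\Big)_+d\mu_n\to E\Big(1-\frac1M\sum_{l=1}^Mp(\eta^{(l)},W)\Big)_+ .$$
As $M\to\infty$, the right-hand side tends to $E(1-\bar p(W))_+=\delta_\theta(c,P)$. This is the upper bound.

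For the lower bound, apply Le Cam's third lemma to each realization and then average. This shows that under $Q_n$ the vector $(Z_{s_n}(e_k))_{k\le J}$ is asymptotically centered normal, with independent components of variances $1+(c\lambda_k-\theta)_+$. Under $\mu_n$ it is asymptotically standard normal. So $\liminf d(Q_n,\mu_n)$ is at least the distance between these two normal laws. Let $J\to\infty$. □

**Remark 2.** For $\theta=0$ nothing is rejected, and the simulator is the smoothed bootstrap. Its limiting error is positive for every $c>0$ unless $A=0$. At the other end, $d(\mathcal N(0,v),\mathcal N(0,v'))\le|v-v'|$ for $v,v'\ge1$, by Pinsker's inequality. At most $c\tau/\theta$ of the $c\lambda_k$ exceed $\theta$. Hence
$$|\delta_\theta(c,P)-\delta_1(c,P)|\le c\tau(1-\theta)/\theta. \tag{3.5}$$

## 4. Lower bounds

No smoothness is needed in the next theorem. Let $g_{n,h}$ and $G_{n,h}$ be the density and the law of $Y$ under $P_{n,h}$. Let $I$ range over the finite sets of functions $h=A^*\psi$ with $\psi\in L_{2,0}(G)$ bounded.

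**Theorem 3.** (a) *Let $\tau<\infty$ and $N/n\to c$. For any sequence of simulators, with output laws $Q_{n,h}$ under $P_{n,h}$,*
$$\sup_I\liminf_n\max_{h\in I}d(Q_{n,h},G_{n,h}^N)\ge\delta_1(c,P).$$

(b) *Let $\tau=\infty$. For any estimators $\tilde g_n$ that are probability densities, and any finite $M$,*
$$\sup_I\liminf_n\max_{h\in I}P^n_{n,h}\big(n^{1/2}\|\tilde g_n^{1/2}-g_{n,h}^{1/2}\|>M\big)=1.$$

**Proof.** Let $\psi=(\psi_1,\dots,\psi_J)^\top$ be bounded and orthonormal in $L_{2,0}(G)$, and suppose the covariance matrix $\Sigma$ of $A^*\psi(X)$ is nonsingular. The model with $P$-densities $1+v^\top A^*\psi$ is differentiable in quadratic mean at $v=0$, with information $\Sigma$. In this model the expectation of $\psi(Y)$ has derivative $\Sigma$ at $v=0$, so its information bound is $\Sigma$.

Write $\Psi_{n,h}=\int\psi\,dG_{n,h}$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives, for all estimators $T_n$ and all closed convex symmetric sets $C$,
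$$\sup_I\liminf_n\max_{h\in I}P^n_{n,h}\big(n^{1/2}(T_n-\Psi_{n,h})\notin C\big)\ge1-\mathcal N(0,\Sigma)(C). \tag{4.1}$$
Randomized estimators are covered by attaching an independent uniform variable to each observation.

For (a), let $T_n$ be the average of $\psi$ over the output. If the output had law $G_{n,h}^N$, then $n^{1/2}(T_n-\Psi_{n,h})$ would be asymptotically $\mathcal N(0,c^{-1}\mathrm{Id})$. So the left-hand side in (a) is at least
$$\mathcal N(0,c^{-1}\mathrm{Id})(C)-\mathcal N(0,\Sigma)(C).$$
Let $J$ be the number of $k$ with $c\lambda_k>1$; if $J=0$ there is nothing to prove. Let $C$ be the ellipsoid on which the density of $\mathcal N(0,c^{-1}\mathrm{Id})$ is at least that of $\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_J))$. As $\psi$ approaches the first $J$ eigenfunctions of $AA^*$, the bound tends to $\delta_1(c,P)$.

For (b), let $T_n=\int\psi\tilde g_n$, and suppose $n^{1/2}\|\tilde g_n^{1/2}-g_{n,h}^{1/2}\|\le M$. Since $\psi$ is bounded, we have for unit vectors $v$ and large $n$
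$$n^{1/2}|v^\top(T_n-\Psi_{n,h})|\le M\big\|v^\top\psi\,(\tilde g_n^{1/2}+g_{n,h}^{1/2})\big\|\le3M.$$
Apply (4.1) with $C$ the ball of radius $3M$. As $\tau=\infty$, we can make $\operatorname{tr}\Sigma$ arbitrarily large; null directions of $\Sigma$ can be dropped. The eigenvalues of $\Sigma$ are at most $\|A\|^2\le m$. Hence the squared length of a $\mathcal N(0,\Sigma)$ vector has mean $\operatorname{tr}\Sigma$ and variance at most $2m\operatorname{tr}\Sigma$. By Chebyshev's inequality, $\mathcal N(0,\Sigma)(C)$ becomes arbitrarily small. □

For regular $P$, Theorems 2 and 3 and inequality (3.5) identify $\delta_1(c,P)$ as the local asymptotic minimax error. There is also a global version. For $0<\alpha<1$ and $V>0$, let $\mathcal F(\alpha,V)$ be the set of densities on $[0,1]$ that are at least $\alpha$ and have variation at most $V$ over $[0,1]$.

**Theorem 4.** *Let $Y=a_1X_1+\dots+a_mX_m$ with known nonzero coefficients, and let $N/n\to c$. The smallest maximal error of a simulator over $\mathcal F=\mathcal F(\alpha,V)$ converges to*
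$$\max_{f\in\mathcal F}\delta_1(c,f).$$
*This limit is zero if and only if $c\max_{f\in\mathcal F}\lambda_1(f)\le1$.*

**Proof.** The class $\mathcal F$ is uniformly bounded, and it is compact in $L_1$ by Helly's theorem. The integrand in (2.6) is uniformly bounded and vanishes outside a fixed bounded interval. In the interior of this interval $g>0$ for all $f\in\mathcal F$. So along convergent sequences in $\mathcal F$ the integrand converges in measure, and $\tau$ converges. By Remark 1, such sequences are regular. By (2.1) and (2.5), $\Lambda$ is continuous on $\mathcal F$ in trace norm. Hence $\lambda_1$ and $\delta_1$ are continuous on $\mathcal F$.

Theorem 2 and compactness show that the maximal error of our simulator has limit superior at most $\sup_f\delta_\theta(c,f)$. Let $\theta\uparrow1$ and use (3.5). This gives the upper bound.

For the lower bound, let $f\in\mathcal F$ and $f_\varepsilon=(1-\varepsilon)f+\varepsilon$. This density satisfies both constraints strictly. At $f_\varepsilon$ the functions $h=A^*\psi$ with bounded $\psi$ are Lipschitz, because the $g_i$ have bounded variation. Hence $(1+n^{-1/2}h)f_\varepsilon\in\mathcal F$ for large $n$. Theorem 3(a) gives the lower bound $\delta_1(c,f_\varepsilon)$. Let $\varepsilon\downarrow0$. □

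## 5. The optimal rate

We now compare the rate $1/\lambda_1$ with the rate $1/m$ of disjoint blocks. Since conditional expectation is a projection,
$$m-\lambda_1=\inf_{h,\psi}\frac{E\big(h(X_1)+\dots+h(X_m)-\psi(Y)\big)^2}{\operatorname{Var}h(X)}, \tag{5.1}$$
where $h$ and $\psi$ are square-integrable and $h$ is not constant.

**Theorem 5.** *Let $P$ be regular. Suppose each $f_i$ vanishes outside an open interval $J_i$ and is bounded away from zero on compact subsets of $J_i$. Then $\lambda_1=m$ if and only if all differences $u_i(X)-u_1(X)$ are almost surely constant. In all other cases the optimal rate exceeds $1/m$.*

**Proof.** If the differences are constant, take $h=u_1$ in (5.1).

Conversely, let $\lambda_1=m$. Since $A$ is compact, the infimum is attained, and $\sum_ih(X_i)=\psi(Y)$ almost surely for some nonconstant $h$. Conditioning on $X_i$ shows that $h(X)=h_i(u_i(X))$ almost surely, for functions $h_i$ that are locally integrable on $J_i$. Hence
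$$h_1(v_1)+\dots+h_m(v_m)=\psi(v_1+\dots+v_m)$$
almost everywhere on $J_1\times\dots\times J_m$. The right-hand side is annihilated by $\partial_i-\partial_j$ in the sense of distributions. So $h_i'(v_i)=h_j'(v_j)$, and all the $h_i'$ equal one constant $\rho$. Thus $h(X)-\rho u_i(X)$ is almost surely constant for each $i$. Since $h$ is not constant, $\rho\ne0$. □

**Remark 3.** Let $X$ be standard normal and $Y=\sum a_iX_i$ with $a_i\ne0$ and $\sum a_i^2=1$. The Hermite polynomials satisfy $E(H_j(X_i)\mid Y)=a_i^jH_j(Y)$. So the eigenvalues are $(\sum_ia_i^j)^2$, $j\ge1$. They are summable, and
$$\lambda_1=\max\Big(1,\Big(\sum_i a_i\Big)^2\Big).$$
For every contrast the optimal rate is $1$, whatever the value of $m$. If normality is known, Helmert's transformation produces $n-1$ exact copies of the contrast. Theorem 2 attains every rate below $1$ without this knowledge.

**Remark 4.** One can obtain more differences than there are observations. Let $X$ be uniform on $[0,1]$ and $Y=X_1-X_2$. The variable $w=1-|Y|$ has density $2w$, and
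$$Ah=\frac1w\Big(\int_0^wh+\int_{1-w}^1h\Big).$$
Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. Then $Ap_j=0$ for odd $j$. For even $j\ge2$, the equation $(w(1-w)p_j')'=-j(j+1)p_j$ gives
$$Ap_j=-\frac{2(1-w)p_j'(w)}{j(j+1)}.$$
For even $j,l\ge2$, the symmetry $w\mapsto1-w$ and integration by parts now yield
$$\langle Ap_j,Ap_l\rangle=\frac{4\int_0^1w(1-w)p_j'p_l'\,dw}{j(j+1)\,l(l+1)}=\frac{4\cdot\mathbf 1\{j=l\}}{j(j+1)}.$$
Hence $\lambda_k=2/(k(2k+1))$. The optimal rate is $3/2$, three times that of pairing.

For a density with $\alpha\le f\le\alpha'$ on $[0,1]$, comparison with the uniform density in (5.1) gives
$$\lambda_1(f)\le2-\frac{4\alpha^2}{3\alpha'}.$$
By Theorem 4, pairing can therefore be improved uniformly over every class $\mathcal F(\alpha,V)$. Every rate below $3/2$ is attained uniformly once $V$ is small enough. For example, $\lfloor1.1\,n\rfloor$ differences can be simulated with vanishing error, uniformly over all densities on $[0,1]$ of variation at most $1/20$.

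The gain over blocks grows without bound for long contrasts. In the next theorem $m$ varies only in the constant $\lambda_1$, so the limit in $n$ is taken first. The use of the Hoeffding decomposition follows Dembo, Kagan and Shepp (2001). The quadratic test function is that of Johnson (2020, Lemma 3.3), who obtains from it a one-sided kurtosis bound for ordinary sums.

**Theorem 6.** *Let $X$ have a density in some $\mathcal F(\alpha,V)$, with kurtosis $\kappa=E(X-EX)^4/(\operatorname{Var}X)^2$. Let $Y=X_1-X_2+\dots+X_{m-1}-X_m$ with $m$ even. Then $\lambda_1\to(\kappa-1)/2$ as $m\to\infty$.*

**Proof.** Affine transformations of $X$ do not change $\lambda_1$, so we may assume $EX=0$ and $EX^2=1$. For $\psi(y)=y^2-m$ we have $A^*\psi(x)=m(x^2-1)$. This gives
$$\lambda_1\ge\frac{m^2(\kappa-1)}{2m^2+m(\kappa-3)}\to\frac{\kappa-1}2>0. \tag{5.2}$$

For the converse, put $l=m/2\ge3$ and $D_j=X_{2j-1}-X_{2j}$. Let $\psi$ be a leading eigenfunction of $AA^*$. Exchanging the members of all pairs shows that functions in the range of $A$ are even, so $\psi$ is even. Let $\sigma_r^2$ be the second moment of a canonical term of order $r$ in the Hoeffding decomposition of $\psi(D_1+\dots+D_l)$.

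Let $T=D_1+D_2+D_3$ and $\varphi_m(T)=E(\psi(Y)\mid D_1,D_2,D_3)$. For centered $\varphi$ put
$$R\varphi(x)=E(\varphi(T)\mid X_1=x)+E(\varphi(T)\mid X_2=x).$$
Then $A^*\psi=lR\varphi_m$, so $\varphi_m\ne0$. Scale $\psi$ so that $E\varphi_m(T)^2=3\sigma_1^2+3\sigma_2^2+\sigma_3^2=1$. We have
$$\lambda_1=\frac{l^2\,E(R\varphi_m(X))^2}{\sum_r\binom lr\sigma_r^2}. \tag{5.3}$$
The numerator is at most $4l^2$. By (5.2), $\binom l3\sigma_3^2=O(l^2)$, so that $\sigma_3\to0$.

Pass to a subsequence along which $\lambda_1$ tends to its limit superior and $\varphi_m$ converges weakly to some $\varphi$ in the $L_2$-space of $T$. The map $\varphi\mapsto E(\varphi(T)\mid D_1)$ is Hilbert–Schmidt, by the bound used in Remark 1, and $R$ factors through it. Hence $\sigma_1$ converges to the corresponding quantity for $\varphi$, and $R\varphi_m\to R\varphi$ in norm.

The third-order term of $\varphi$ vanishes. So $\varphi(d_1+d_2+d_3)$ is almost everywhere a sum of functions of two of the variables. These are locally integrable, because the density of $D_1$ is continuous and positive in the interior of its supporting interval. Applying $\partial_1\partial_2\partial_3$ gives $\varphi'''=0$. Since $\varphi$ is even and centered, $\varphi(z)=\rho(z^2-6)$ for some $\rho$.

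If $\rho=0$, then $R\varphi_m\to0$ and $\sigma_2^2\to1/3$. By (5.3), $\lambda_1\to0$, which contradicts (5.2). Thus $\rho\neq0$. We have $R\varphi(x)=2\rho(x^2-1)$, and weak lower semicontinuity of the norm gives
$$\liminf\sigma_2^2\ge\rho^2E(2D_1D_2)^2=16\rho^2.$$
Keeping only the term $r=2$ in the denominator of (5.3), we obtain
$$\limsup\lambda_1\le\frac{2\cdot4\rho^2(\kappa-1)}{16\rho^2}=\frac{\kappa-1}2. \qquad\square$$

**Remark 5.** For the uniform density the limiting rate $2/(\kappa-1)$ is $5/2$. For symmetric densities with most of their mass near $0$ and $1$, the kurtosis is arbitrarily close to one. Hence there is no universal upper bound on the number of sums that can be simulated per observation.

## 6. Computational Aspects

To draw from $\hat g$, choose $m$ distinct observations at random, form their sum $\sum_iu_i(X_{j_i})$, and add $b$ times a variable with density $K$. The operator $\hat\Lambda$ has rank at most $n^{1/2}$, and its spectrum is obtained from the Gram matrix of the functions $\hat s_l-\hat s$.

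Although a whole sample is accepted or rejected at once, the number of trials does not grow with $n$. By (3.4), the acceptance probability converges in probability to
$$\prod_k\big(1-\min(c\lambda_k,\theta)\big)^{1/2}>0.$$
The choice of $\theta$ thus trades running time against the excess error (3.5). If $c\lambda_1<1$, all $\theta\in[c\lambda_1,1)$ give the same limiting acceptance probability and limiting error zero.

Beyond the critical rate the error grows gradually. For differences at the uniform density and $3/2<c\le5$, only one eigenvalue contributes, and $\delta_1$ is the distance between $\mathcal N(0,1)$ and $\mathcal N(0,2c/3)$. For $c=2$, four times the rate of pairing, it is about $0.07$. All these statements are asymptotic, and we have not studied small samples. The optimal rate of simulation when $\tau=\infty$ remains open.
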